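# A Short Convergence Proof for Benson's Outcome Space Algorithm for Convex Multiplicative Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson's Outcome Space Algorithm minimizes a product of $p$ positive, differentiable convex functions over a compact set defined by differentiable convex inequalities that satisfy Slater's condition. This article gives a short proof of its convergence theorem under the original assumptions. One estimate for the cuts, applied twice, bounds the optimality gap by a constant times the width of the selected rectangle. No nested subsequences, limits of multipliers or limiting hyperplanes are needed. The same bound shows that, for a fixed problem and initialization, the algorithm with tolerance $\varepsilon>0$ stops within $O(\varepsilon^{-p})$ steps as $\varepsilon\to0$.

**Key words:** Convex multiplicative programming, Global optimization, Branch and bound, Outer approximation, Convergence

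## 1. Introduction

This article concerns the problem

$$(P_D)\qquad \phi=\min\prod_{j=1}^p f_j(x),\quad\text{s.t. } x\in D=\{x\in\mathbb R^n\mid c_i(x)\le0,\ i=1,\dots,m\},$$

where $p\ge2$. Our standing assumptions are those of Benson [1]: all $f_j$ and $c_i$ are convex and differentiable on $\mathbb R^n$, the set $D$ is compact, each $f_j$ is positive on $D$, and some point $\alpha$ satisfies $c_i(\alpha)<0$ for all $i$. Minimizing even a product of two positive linear functions over a polyhedron is NP-hard [9].

Several global methods for problem $(P_D)$ search in a space of dimension $p$. Among them are the outer approximation methods of Thoai [14] and Kuno et al. [7], the conical method of Jaumard et al. [5], and the cut and bound method of Shao and Ehrgott [13]. The Outcome Space Algorithm of [1] joins rectangular branch and bound to supporting hyperplane cuts of the kind introduced by Veinott [15]. Partitions and outer approximation had earlier been combined for concave minimization in [2, 3].

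The main result of [1], Theorem 4.1, states that in an infinite run the upper and lower bounds tend to $\phi$ and every accumulation point of the feasible iterates $w^k$ is optimal. The only earlier proof known to us is the original one. It passes to a nested sequence of rectangles and distinguishes two cases according to the step lengths. It then extracts limits of step lengths, boundary points and cut normals, studies the limiting hyperplane, and takes limits separately for the two bounding rules.

Our aim is to replace that argument by a direct estimate. The idea is to compare a rectangle with its parent. The trial point of a selected rectangle survived the cut made at the parent, so it is close to the feasible point found there. Being close to a feasible point, it is also close to the feasible point that it generates itself.

The supporting facts have familiar sources. The algorithm, its reformulation of the problem and the Lagrangian argument for the validity of its cuts come from [1], and the shrinking of rectangles under bisection is classical [4]. Our cut estimate is a quantitative form of the interior point argument behind Veinott's method. Serrano et al. [12] explain that method as Kelley's method [6] applied to a gauge function, and Rashwan [11] uses a related estimate for polyblock cuts. Bounds on the gap in terms of cell width are known for other multiplicative programming algorithms; see, e.g., Zhang [16]. The contribution here is the comparison with the parent, which yields such a bound for Benson's algorithm, although its trial points may be infeasible and are not recomputed after later cuts. No result of [1] is assumed.

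Section 2 recalls the outcome space problem. Section 3 defines the three operations of the algorithm and proves one lemma about each. The algorithm and the convergence proof are in Section 4. Section 5 checks that the steps can always be executed, Section 6 gives an example, and Section 7 concludes.

## 2. Conversion to outcome space

Vector inequalities are componentwise, $[a,b]=\{y\mid a\le y\le b\}$, and $\|\cdot\|$ is the maximum norm. Write $f=(f_1,\dots,f_p)$, and fix $\hat y\in\mathbb R^p$ with $f(x)<\hat y$ for all $x\in D$. Put

$$H^0=[0,\hat y],\qquad R=\|\hat y\|,\qquad g(y)=\prod_{j=1}^p y_j .$$

On $H^0$ the partial derivatives of $g$ lie in $[0,R^{p-1}]$. Hence $g$ is nondecreasing there and has Lipschitz constant $L=pR^{p-1}$. The outcome space problem is

$$(P_Y)\qquad \min g(y),\quad\text{s.t. } y\in Y=\{y\mid f(x)\le y\le\hat y\text{ for some }x\in D\}.$$

The set $Y$ is compact, being a projection of the compact set $\{(x,y)\in D\times H^0\mid f(x)\le y\}$. It contains $f(D)$, and each of its points dominates a point of $f(D)$. Therefore problem $(P_Y)$ has optimal value $\phi$.

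## 3. Cutting, branching, and bounding operations

### 3.1. CUTTING

Fix $x^I\in D$ and $y^I$ with $f(x^I)<y^I<\hat y$, and put

$$\delta=\min_j\,[y^I_j-f_j(x^I)]>0,\qquad \kappa=R/\delta .$$

The cutting operation receives a point $y\in H^0$ and a polytope $Z\supseteq Y$. It finds an optimal solution $(\bar x,\bar\lambda)$ of the convex program

$$(T(y))\qquad \min\lambda,\quad\text{s.t. } f(x)\le y+\lambda(y^I-y),\quad x\in D,\quad 0\le\lambda\le1,$$

and sets $w=y+\bar\lambda(y^I-y)$. If $\bar\lambda=0$, it sets $Z'=Z$. Otherwise it takes any $u\in\mathbb R^p$ and $v\in\mathbb R^m$ with

$$u,v\ge0,\qquad \sum_j u_j=1,\tag{1}$$

$$\sum_j u_j\nabla f_j(\bar x)+\sum_i v_i\nabla c_i(\bar x)=0,\tag{2}$$

$$u_j[f_j(\bar x)-w_j]=0,\qquad v_ic_i(\bar x)=0\qquad\text{for all } j,i,\tag{3}$$

and sets $Z'=\{z\in Z\mid\langle u,z-w\rangle\ge0\}$. It returns $\bar x$, $w$ and $Z'$. (In [1] the sum in (1) is restricted to indices with $f_j(\bar x)=w_j$. By (3), this is the same condition.)

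**LEMMA 3.1.** *We have $w\in Y\subseteq Z'$, and*

$$\|w-y\|\le\kappa\|z-y\|\quad\text{for all } z\in Z'.\tag{4}$$

*Proof.* Since $f(\bar x)\le w\le\hat y$, we have $w\in Y$. If $\bar\lambda=0$, then $w=y$ and $Z'=Z$, and nothing remains to prove.

Let $\bar\lambda>0$. By (2), the convex function $\langle u,f\rangle+\sum_i v_ic_i$ is minimized at $\bar x$, where by (3) its value is $\langle u,w\rangle$. Hence $\langle u,f(x)\rangle\ge\langle u,w\rangle$ for all $x\in D$. Since $u\ge0$, this gives $Y\subseteq Z'$. Taking $x=x^I$ also gives

$$(1-\bar\lambda)\langle u,y^I-y\rangle=\langle u,y^I-w\rangle\ge\langle u,y^I-f(x^I)\rangle\ge\delta,$$

so $\langle u,y^I-y\rangle\ge\delta$. Thus, for $z\in Z'$,

$$\bar\lambda\delta\le\langle u,w-y\rangle\le\langle u,z-y\rangle\le\|z-y\|.$$

Since $\|w-y\|\le\bar\lambda R$, (4) follows. □

### 3.2. BRANCHING

The *width* of a rectangle $H=[a,b]$ is $d(H)=\|b-a\|$. To *bisect* $H$ is to split it into two closed rectangles by halving one of its longest coordinate intervals. Repeated bisection, starting from $H^0$, generates a binary tree. The width of a parent is at most twice that of either child.

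**LEMMA 3.2.** *For each integer $r\ge1$, fewer than $2^{pr}$ rectangles of such a tree have width greater than $2^{-r}R$.*

*Proof.* Follow a branch from a rectangle of width at most $d$. While some coordinate intervals are longer than $d/2$, each bisection lowers their number by one. After $p$ bisections the width is therefore at most $d/2$. Consequently, a rectangle of width greater than $2^{-r}R$ has depth less than $pr$. A binary tree has at most $2^{pr}-1$ nodes of such depth. □

### 3.3. BOUNDING

The bounding operation receives a rectangle $H=[a,b]\subseteq H^0$ and a polytope $Z$. It uses the function

$$q(y)=\max\{g(a)+\langle\nabla g(a),y-a\rangle,\ \ g(b)+\langle\nabla g(b),y-b\rangle\}.$$

This is the function (19)–(21) of [1], written in terms of tangent planes. For $p=2$ it is due to McCormick [10].

If $a\in Z$, the operation returns $\beta(H)=g(a)$ and $y^H=a$. Otherwise it returns the minimum $\beta(H)$ of $q$ over $Z\cap H$ and any minimizer $y^H$, with $\beta(H)=+\infty$ if this set is empty. Thus the *trial point* $y^H$ lies in $Z\cap H$ whenever $\beta(H)$ is finite.

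**LEMMA 3.3.** *For every $y\in Z\cap H$, we have $g(a)\le\beta(H)\le g(y)$.*

*Proof.* On $H$ we have $0\le\nabla g(a)\le\nabla g\le\nabla g(b)$. For $y\in H$, the mean value theorem gives

$$g(y)-g(a)\ge\langle\nabla g(a),y-a\rangle\ge0,\qquad g(b)-g(y)\le\langle\nabla g(b),b-y\rangle .$$

Hence $g(a)\le q\le g$ on $H$, which proves the assertion under either rule. □

## 4. The algorithm and its convergence

In terms of these operations, the algorithm of [1] reads as follows. All ties may be broken arbitrarily.

**OUTCOME SPACE ALGORITHM**

**Step 0.** Given $\varepsilon\ge0$, set $Z^0=H^0$, $P^0=\{H^0\}$, $LB(H^0)=0$, $y^0=0$, $(x^c,y^c)=(x^I,y^I)$ and $UB_0=g(y^I)$.

**Step $k$,** for $k=1,2,\dots$

- **$k.1$.** Apply the cutting operation to $y^{k-1}$ and $Z^{k-1}$, obtaining $x^k$, $w^k$ and $Z^k$.
- **$k.2$.** Set $UB_k=\min\{UB_{k-1},g(w^k)\}$. If $UB_k<UB_{k-1}$, set $(x^c,y^c)=(x^k,w^k)$.
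- **$k.3$.** If $UB_k-LB(H^{k-1})\le\varepsilon$, stop and return $(x^c,y^c)$.
- **$k.4$.** Bisect $H^{k-1}$. For each child $H$, apply the bounding operation to $H$ and $Z^k$, and set $LB(H)=\max\{\beta(H),LB(H^{k-1})\}$.
- **$k.5$.** Form $P^k$ from $P^{k-1}$ by replacing $H^{k-1}$ with its children and deleting every $H$ with $LB(H)>UB_k$.
- **$k.6$.** Select $H^k\in P^k$ with the least value of $LB$, and let $y^k$ be its stored trial point $y^{H^k}$.

Only the bookkeeping differs from [1]. There the deletions are made in two places, and the cut is formed after the stopping test. Neither difference affects the iterates or the step at which the algorithm stops.

Part (b) of the next result is Theorem 4.1 of [1]. Put $C=L[2\kappa(\kappa+1)+1]$.

**THEOREM 4.1.** *Under the standing assumptions of Section 1, every run of the algorithm has the following properties.*

*(a) If $k\ge1$ and step $k+1$ is reached, then*

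$$LB(H^k)\le\phi\le UB_{k+1}\le g(w^{k+1})\le LB(H^k)+C\,d(H^k).\tag{5}$$

*(b) If the run is infinite, then all $w^k$ are feasible for problem $(P_Y)$, each accumulation point of $\{w^k\}$ is globally optimal for problem $(P_Y)$, and*

$$\lim_{k\to\infty}UB_k=\lim_{k\to\infty}LB(H^k)=\phi .$$

*Proof.* (a) By Lemma 3.1, $w^k\in Y\subseteq Z^k$ at every step. Since $y^I\in Y$ as well, all upper bounds are at least $\phi$. Fix an optimal solution $y^*$ of problem $(P_Y)$. By Lemma 3.3 and induction on depth, every generated rectangle containing $y^*$ has $LB\le\phi$, and so is never deleted. Each $P^k$ therefore contains such a rectangle, and $LB(H^k)\le\phi$. With step $(k+1).2$, this proves the first three inequalities of (5).

For the last one, write $H^k=[a,b]$ and $d=d(H^k)$. Let $t\le k$ be the step that created $H^k$, so that $y^k\in Z^t\cap H^k$. Both $y^k$ and $y^{t-1}$ lie in the parent $H^{t-1}$, whose width is at most $2d$. Applying (4) at step $t$, with $z=y^k$, gives

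$$\|w^t-y^k\|\le\|w^t-y^{t-1}\|+\|y^{t-1}-y^k\|\le2(\kappa+1)d .$$

Applying (4) at step $k+1$, with $z=w^t\in Y\subseteq Z^{k+1}$, gives

$$\|w^{k+1}-y^k\|\le\kappa\|w^t-y^k\|\le2\kappa(\kappa+1)d.\tag{6}$$

Since $\|y^k-a\|\le d$, the Lipschitz bound and Lemma 3.3 yield

$$g(w^{k+1})\le g(a)+Cd\le LB(H^k)+Cd .$$

(b) No rectangle is selected twice, so $d(H^k)\to0$ by Lemma 3.2. By (5), the sequences $LB(H^k)$, $UB_k$ and $g(w^k)$ all tend to $\phi$. The points $w^k$ lie in the closed set $Y$ and $g$ is continuous, so each accumulation point lies in $Y$ and has value $\phi$. □

The finite termination result of [1, Corollary 4.1] now follows with an explicit count.

**COROLLARY 4.1.** *Let $\varepsilon>0$, and let $r$ be the least positive integer with $2^{-r}CR\le\varepsilon$. Under the standing assumptions, the algorithm stops no later than step*

$$N=2^{pr}\le\max\{2,\,2CR/\varepsilon\}^p .$$

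*Its output satisfies $x^c\in D$, $y^c\in Y$ and $\phi\le\prod_j f_j(x^c)\le g(y^c)\le\phi+\varepsilon$.*

*Proof.* Suppose that step $N$ is reached. By Lemma 3.2, one of the $N$ distinct rectangles $H^0,\dots,H^{N-1}$, say $H^k$, has width at most $2^{-r}R$. Here $k\ge1$, because $d(H^0)=R$. By (5), the stopping test succeeds in step $k+1\le N$.

The incumbent always satisfies $x^c\in D$, $y^c\in Y$ and $f(x^c)\le y^c$. In the final step $s$, we have $g(y^c)=UB_s\le LB(H^{s-1})+\varepsilon\le\phi+\varepsilon$. □

## 5. Computational issues

For completeness, we check that the algorithm cannot break down. The proof of Theorem 4.1 shows that $P^k$ is never empty. Its members have finite lower bounds, and hence trial points, so only the cutting operation needs attention.

We use the Karush–Kuhn–Tucker theorem [8] in the following form. Suppose that a differentiable convex function is minimized subject to finitely many differentiable convex inequalities, and that some point satisfies all of them strictly. Then each optimal solution has nonnegative multipliers that make the Lagrangian stationary and vanish on the inactive constraints.

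**THEOREM 5.1.** *Under the standing assumptions, problem $(T(y))$ has an optimal solution for each $y\in H^0$. For any optimal solution with $\bar\lambda>0$, the system (1)–(3) is solvable.*

*Proof.* The feasible set is compact and contains $(x^I,1)$, so an optimal solution exists. For small $s>0$, the point $x'=(1-s)x^I+s\alpha$ satisfies $f(x')<y^I$ and $c_i(x')<0$ for all $i$. Hence $(x',\lambda')$ satisfies all constraints strictly when $\lambda'<1$ is close to $1$. Thus $\bar\lambda<1$, and the Karush–Kuhn–Tucker theorem applies.

If $\bar\lambda>0$, both bounds on $\lambda$ are inactive. We obtain $u,v\ge0$ satisfying (2), (3) and $\langle u,y^I-y\rangle=1$. In particular $u\ne0$, and dividing $(u,v)$ by $\sum_j u_j$ gives (1). □

## 6. Example

The following instance shows that infinite runs occur and that $\{w^k\}$ need not converge. Take

$$D=[1,2],\quad f(x)=(x,\,3-x),\quad \hat y=(3,3),\quad x^I=3/2,\quad y^I=(2,2),\quad \varepsilon=0 .$$

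Then $\phi=2$, and both $(1,2)$ and $(2,1)$ are optimal for problem $(P_Y)$. Let $y^*$ be either point.

Each coordinate of a corner of a generated rectangle is three times a dyadic rational, so it equals neither $1$ nor $2$. If such a rectangle $H=[a,b]$ contains $y^*$, then $a<y^*<b$, and

$$g(y^*)-q(y^*)=\min\{(y_1^*-a_1)(y_2^*-a_2),\ (b_1-y_1^*)(b_2-y_2^*)\}>0 .$$

Both bounding rules give $\beta(H)\le q(y^*)$. By induction on depth, every generated rectangle containing $y^*$ has $LB(H)<2$. The stopping test therefore always fails.

A rectangle containing $y^*$ is never deleted. Since $LB(H^k)\to2$, it must eventually be selected, and one of its children again contains $y^*$. Thus infinitely many $H^k$ contain $y^*$. By (6), both $(1,2)$ and $(2,1)$ are accumulation points of $\{w^k\}$.

## 7. Concluding remarks

The proof given here differs from the original in three respects.

(1) Two applications of (4) replace the analysis of limiting step lengths, normals and hyperplanes. The two bounding rules enter only through Lemma 3.3.

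(2) The estimate holds at every step. In [1], the limit of $w^k$ is obtained after passing to subsequences, and Section 6 shows that the full sequence may have other accumulation points. Inequality (5) covers all of them at once.

(3) The constants are explicit, so the same argument gives the iteration bound of Corollary 4.1. We do not claim that this bound is sharp.
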